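# How Much Can Marginal Priors Narrow the Robust Bayes Range of a Topic Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Montiel Olea and Nesbit (2024) measure prior sensitivity in Latent Dirichlet Allocation (LDA) by a range of posterior means. The range is taken over all priors that give the term-document matrix $P=B\Theta$ the same distribution as LDA does. We ask how much it shrinks if the priors must also reproduce LDA's distributions of $B$, of $\Theta$, and of finitely many other analytic statistics. The dimensions are fixed and the document length $N$ grows. If no single statistic locally determines $P$, then for almost every true $P$ the limiting range does not shrink at all. The restricted class then even contains priors under which $(B,\Theta)$ is a function of $P$. For rational statistics, we characterize exactly when some limiting range shrinks. When only the distributions of $B$ and $\Theta$ are added, the range of a Lipschitz functional shrinks by $O_p(N^{-\gamma})$ for almost every true $P$. The exponent $\gamma$ is explicit and cannot be improved.

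## 1 Introduction

This paper studies the limits of prior elicitation in the LDA model of Blei, Ng and Jordan (2003). The model has a matrix of topics $B$ and a matrix of topic compositions $\Theta$, and the data depend on them only through $P=B\Theta$. Ke, Montiel Olea and Nesbit (2024), henceforth KMN, show that $(B,\Theta)$ is not identified. Following Giacomini and Kitagawa (2021), they fix the prior of $P$, leave the rest of the prior free, and compute the range of posterior means of a functional $\lambda(B,\Theta)$.

One may suspect that this range is too cautious. Its endpoints come from priors that always pick an extreme factorization of $P$, and these priors may imply beliefs about topics that nobody holds. KMN leave other classes of priors for future research. A natural candidate keeps only the priors that pass the checks a researcher would run: the topics have the intended distribution, so do the compositions, and so does each reported quantity. Figure 9 in KMN hints that this may not help, as it shows three priors with similar prior densities for $\lambda$ and different posteriors. We determine how much it can help.

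Our first result (Theorem 1) concerns identification. Take any finite list of analytic statistics of $(B,\Theta)$, none of which locally determines $P$. There are priors that match LDA exactly in the distribution of $P$ and of each statistic, but under which $(B,\Theta)$ is a function of $P$. For almost every true $P$, their posteriors collapse to points, and these points are dense in the identified set. The list may require that the columns of $B$ and $\Theta$ be independent and Dirichlet *whenever any one column is left out*.

Our second result (Theorem 2) shows that, for such a list and almost every true $P$, the range of posterior means still converges to the full interval spanned by the identified set. This remains true for smooth priors in an arbitrarily small Kullback–Leibler ball around LDA. Conversely, a statistic that locally determines $P$ and something more does narrow the limiting range of some functional. For rational statistics this settles every case.

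Our third result (Theorem 3) measures what is gained at a finite document length $N$ by imposing the Dirichlet distributions of $B$ and $\Theta$. With $V$ terms, $D$ documents, $K$ topics, and Dirichlet parameters $\eta$ for $B$ and $\alpha$ for $\Theta$, let

$$
\gamma=\frac12\min\left\{\frac{V-1}{(K-1)\max(\alpha,1)},\ \frac{D}{K\max(\eta,1)}\right\}.\tag{1}
$$

For almost every true $P$, the range of a Lipschitz functional shrinks by $O_p(N^{-\gamma})$. Some functional attains this order on a set of positive prior probability. The specification of KMN's main application gives $\gamma=1.85$.

OVERVIEW OF THE CONSTRUCTIONS: We move prior mass between factorizations of the same $P$, in a pattern that oscillates quickly with $P$. This almost preserves the distribution of each statistic. The difficulty is to preserve several nonlinear marginals exactly. We do so with a differential operator that is a common multiple of one operator per statistic and has a prescribed leading term. For the marginals of $B$ and $\Theta$, an explicit correction that mixes terms and documents gives the sharp rate.

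The lasting influence of priors in unidentified models is well known (Poirier, 1998; Moon and Schorfheide, 2012). So is the growth of local prior sensitivity with the sample size (Gustafson and Wasserman, 1995). The closest work is that of Lavine, Wasserman and Wolpert (1991), who bound posterior means over priors with given marginals, and of Owhadi, Scovel and Sullivan (2015), who show that finite-dimensional prior information can leave posterior bounds vacuous. The latter argument changes the prior probability of the observed data. That is impossible here, because all our priors imply the same distribution of the data and the same posterior for $P$. We know of no earlier result that determines the effect of marginal restrictions when the reduced-form prior is also fixed.

Several of our tools are borrowed. Perturbations invisible to finitely many linear projections are classical in tomography (Smith, Solmon and Wagner, 1977; Gutmann et al., 1991). Theorem 1 is a purification result in the spirit of Dvoretzky, Wald and Wolfowitz (1951), with whole distributions preserved instead of finitely many integrals. Combining oscillations with Baire's theorem is standard in convex integration (De Lellis and Székelyhidi, 2009). Lemma 2 is a standard filtration argument for differential operators (Björk, 1979).

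Section 2 sets out the model and the classes of priors. Section 3 treats identification, and Section 4 treats the range of posterior means. Section 5 gives examples valid at any document length. Section 6 concludes. The theorems are proved in the Appendix.

## 2 Statistical Model

Fix $2\le K\le\min\{V,D\}$. Let $\Gamma$ be the set of pairs $\xi=(B,\Theta)$ of column stochastic matrices of sizes $V\times K$ and $K\times D$. Let $\Gamma^\circ$ be the subset with positive entries. Put

$$
n=K(V-1)+(K-1)D,\qquad f=K(K-1),\qquad r=n-f.
$$

The parameter $\xi$ has dimension $n$, and $P=B\Theta$ has dimension $r$. Document $d$ is a sequence of independent draws from column $d$ of $P$, and documents are independent given $P$. The corpus $C$ contains the first $N$ words of each document.

Under the LDA prior $\pi_0$, all columns are independent. Those of $B$ are symmetric Dirichlet$(\eta)$ and those of $\Theta$ are symmetric Dirichlet$(\alpha)$, with $\alpha,\eta>0$. Let $\pi_P$ be the induced law of $P$. We write $P_0$ for the true matrix, and "almost every $P_0$" refers to $\pi_P$. Limits are taken as $N\to\infty$, with data drawn from $P_0$.

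The identified set is $F(P)=\{\xi\in\Gamma:B\Theta=P\}$. For continuous $\lambda$ on $\Gamma$, let $\underline\lambda(P)$ and $\overline\lambda(P)$ be its minimum and maximum on $F(P)$.

KMN use the class $\Pi$ of all priors under which $P$ has law $\pi_P$. These priors share one posterior for $P$, whose expectation we write as $E[\,\cdot\mid C]$. We have

$$
E_\pi[\lambda\mid C]=E\big[E_\pi(\lambda\mid P)\mid C\big],\qquad
\sup_{\pi\in\Pi}E_\pi[\lambda\mid C]=E[\overline\lambda(P)\mid C].\tag{2}
$$

The second identity is KMN's Theorem 2.

A *statistic* is a real-analytic map $T$ from $\Gamma^\circ$ to a Euclidean space. For a finite list $\mathcal T$ of statistics, define

$$
\Pi(\mathcal T)=\{\pi\in\Pi:\ \pi(\Gamma^\circ)=1\text{ and each }T\in\mathcal T\text{ has the same law under }\pi\text{ and }\pi_0\}.
$$

We write $\Pi_{\rm Dir}$ when the list consists of the two statistics $B$ and $\Theta$.

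Let $\operatorname{rk}(T)$ be the largest rank of the Jacobian of $T$. By analyticity, it is attained on an open set of full measure. We say that $T$ *conceals* $P$ if

$$
\operatorname{rk}(T,P)>\operatorname{rk}(T).
$$

In words, at a typical point one can change $P$ while holding $T$ fixed. Each of the following conceals $P$:

1. The matrix $B$, and the matrix $\Theta$. Their laws determine the prior of every functional in KMN's application.
2. Any statistic with fewer than $r$ components.
3. The pair $(B,\Theta)$ with any one column removed.

The condition applies to each statistic separately. Together, the statistics may determine $\xi$.

## 3 Identification

Topic models are usually identified through a substantive restriction, such as anchor words (Arora, Ge and Moitra, 2012) or minimum volume (Chen et al., 2021). The next theorem shows that a prior can contain a complete identifying restriction that none of the chosen marginals detects.

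**Theorem 1.** *Let $\mathcal T$ be a finite list of statistics, each of which conceals $P$. There are priors $\pi_1,\pi_2,\ldots\in\Pi(\mathcal T)$, converging weakly to $\pi_0$, and measurable maps $\xi_j$ such that $\xi=\xi_j(P)$ almost surely under $\pi_j$. For almost every $P_0$:*

*(a) the posterior under each $\pi_j$ converges weakly, almost surely, to the point mass at $\xi_j(P_0)$;*

*(b) the points $\xi_1(P_0),\xi_2(P_0),\ldots$ form a dense subset of $F(P_0)$.*

*Proof.* See Appendix A.3. ∎

Each $\xi_j$ is a deterministic rule for choosing a nonnegative factorization. If the list is as in item 3 above, then applying the rule to $P\sim\pi_P$ returns $K+D$ columns, any $K+D-1$ of which are independent and Dirichlet. Researchers who agree on all these beliefs can therefore become certain of different factorizations. The rules are obtained nonconstructively, and we claim no rate in part (a).

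## 4 Prior-Robust Bayesian Analysis

### 4.1 Limiting Range of Posterior Means

The priors in Theorem 1 are singular. The next result shows that smooth priors close to LDA already produce the full range. It also identifies the restrictions that do matter.

**Theorem 2.** *Let $\mathcal T$ be a finite list of statistics.*

*(a) Suppose each $T\in\mathcal T$ either conceals $P$ or is a function of $P$ (off a $\pi_P$-null set of values of $P$). For almost every $P_0$ and every continuous $\lambda$,*

$$
\inf_{\pi\in\Pi(\mathcal T)}E_\pi[\lambda\mid C]\xrightarrow{p}\underline\lambda(P_0),\qquad
\sup_{\pi\in\Pi(\mathcal T)}E_\pi[\lambda\mid C]\xrightarrow{p}\overline\lambda(P_0).
$$

*For any fixed $\kappa>0$, the same holds if the priors must also have smooth positive densities on $\Gamma^\circ$ and satisfy $\mathrm{KL}(\pi\|\pi_0)+\mathrm{KL}(\pi_0\|\pi)\le\kappa$.*

*(b) Suppose $\operatorname{rk}(T,P)=\operatorname{rk}(T)>r$ for some $T\in\mathcal T$. There is a continuous $\lambda$, invariant to topic permutations, such that for a set of $P_0$ of positive probability,*

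$$
\overline\lambda(P_0)=1\quad\text{and}\quad\limsup_{N\to\infty}\ \sup_{\pi\in\Pi(\mathcal T)}E_\pi[\lambda\mid C]\le\tfrac12\quad\text{almost surely}.
$$

*If the statistics are rational functions, exactly one of the two hypotheses holds.*

*Proof.* See Appendix A.4. ∎

The posterior eventually depends only on how the prior distributes mass over the factorizations of matrices near $P_0$. The law of a concealing statistic pools different values of $P$, so a change near $P_0$ can be offset elsewhere. A statistic that locally determines $P$ does not leave this freedom.

The ball in part (a) constrains the joint prior. Giacomini, Kitagawa and Uhlig (2019) instead constrain the conditional prior given the reduced form, and part (a) does not apply to their class.

### 4.2 Approximation Error at a Finite Document Length

The gain from imposing the Dirichlet marginals, at the upper endpoint, is

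$$
\Delta_N(\lambda)=\sup_{\pi\in\Pi}E_\pi[\lambda\mid C]-\sup_{\pi\in\Pi_{\rm Dir}}E_\pi[\lambda\mid C]\ \ge0.
$$

The gain at the lower endpoint is $\Delta_N(-\lambda)$.

**Theorem 3.** *Let $\gamma$ be as in (1).*

*(a) For almost every $P_0$ and every Lipschitz $\lambda$, we have $\Delta_N(\lambda)=O_p(N^{-\gamma})$.*

*(b) There is a Lipschitz $\lambda$, invariant to topic permutations, such that for a set of $P_0$ of positive probability,*

$$
\lim_{t\downarrow0}\ \liminf_{N\to\infty}\ \Pr\{\Delta_N(\lambda)\ge tN^{-\gamma}\}=1.
$$

*Proof.* See Appendix A.5. ∎

When both ratios in (1) exceed one, the gain is of smaller order than the $N^{-1/2}$ sampling error in $P$.

The construction is as follows. Let $A$ and $R$ be independent random column stochastic matrices of sizes $V\times V$ and $D\times D$. Let $\mathsf A$ and $\mathsf R$ be the operators on measures induced by

$$
(B,\Theta)\mapsto(AB,\Theta),\qquad (B,\Theta)\mapsto(B,\Theta R).
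$$

Suppose we want to replace a part $\mu$ of $\pi_0$ by a measure $\mu'$ with the same $P$-marginal. Set

$$
\pi=\pi_0+(1-\mathsf A)(1-\mathsf R)(\mu'-\mu).\tag{3}
$$

The two factors commute. The first annihilates the $\Theta$-marginal and the second annihilates the $B$-marginal. Both act on $P$ through $P$ alone, so the $P$-marginal of the correction is zero as well. Hence $\pi\in\Pi_{\rm Dir}$ whenever $\pi$ is nonnegative.

## 5 Illustrative Examples

### 5.1 Two Explicit Priors

Suppose that $\lambda$ is bounded and is unchanged by swapping terms 1 and 2, and also by swapping documents 1 and 2. KMN's percent change in the average Herfindahl index has this property when both documents precede the transparency reform. Let $\xi'$ be a conditionally independent draw from $\pi_0(\cdot\mid P)$, and put

$$
\chi(P)=\operatorname{sgn}(P_{11}+P_{22}-P_{12}-P_{21}),\qquad
w(\xi)=E[\operatorname{sgn}(\lambda(\xi)-\lambda(\xi'))\mid\xi].
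$$

Let $\pi_\pm$ have densities $1\pm\chi w$ with respect to $\pi_0$. Each swap preserves $\pi_0$ and $w$ and reverses $\chi$. One swap fixes $\Theta$ and the other fixes $B$. Also, $E_{\pi_0}(w\mid P)=0$. Thus both priors belong to $\Pi_{\rm Dir}$. By (2), for every corpus,

$$
E_{\pi_+}[\lambda\mid C]-E_{\pi_-}[\lambda\mid C]
=E\Big[\chi(P)\,E_{\pi_0}\big(|\lambda(\xi)-\lambda(\xi')|\ \big|\ P\big)\ \Big|\ C\Big].
$$

Once the data settle the sign $\chi(P)$, the two posterior means differ by the mean absolute difference between two observationally equivalent LDA draws.

### 5.2 The Dimensions of the Empirical Application

KMN's main application has $V=200$, $D=148$, $K=40$, $\alpha=1.25$ and $\eta=0.025$. Then $\gamma=1.85$, and every statistic with fewer than $r=12{,}172$ components conceals $P$. The constants in Theorem 3 depend on $P_0$ and may be large. The following statement has no unspecified constants.

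**Proposition 1.** *Let $\mathcal W$ be a measurable set of matrices whose $V!\,D!$ images under row and column permutations are disjoint. Let $\pi'\in\Pi$ have density $\ell\le\min\{V!,D!\}$ with respect to $\pi_0$. Then some $\pi\in\Pi_{\rm Dir}$ agrees with $\pi'$ on $\{P\in\mathcal W\}$. For every corpus and every bounded $\lambda$,*

$$
|E_\pi[\lambda\mid C]-E_{\pi'}[\lambda\mid C]|\le(\sup\lambda-\inf\lambda)\,\pi_P(\mathcal W^c\mid C).
$$

*Proof.* In (3), let $\mu$ and $\mu'$ be the restrictions of $\pi_0$ and $\pi'$ to $\{P\in\mathcal W\}$. Let $A$ and $R$ be uniform on the permutation matrices other than the identity. Over $\mathcal W$, the density of $\pi$ with respect to $\pi_0$ is $\ell$. Over each other image of $\mathcal W$, it is one of

$$
1-\frac{\ell-1}{V!-1},\qquad 1-\frac{\ell-1}{D!-1},\qquad 1+\frac{\ell-1}{(V!-1)(D!-1)},
$$

with $\ell$ evaluated at the preimage. All three are nonnegative, and elsewhere the density is one. The inequality follows from (2). ∎

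KMN approximate their endpoints using 120 random factorizations of each posterior draw. Keeping the best of $M$ draws from $\pi_0(\cdot\mid P)$ defines a prior with $\ell\le M$. So if the posterior concentrates on a set $\mathcal W$ as above, the range over $\Pi_{\rm Dir}$ contains, up to the stated error, the range from such a search with $M=148!>10^{258}$.

## 6 Conclusion

The width of KMN's limiting range cannot be attributed to priors with implausible marginals. For almost every true $P$, it survives any finite list of distributional restrictions on analytic statistics that conceal $P$. The Dirichlet marginals themselves narrow the range of a Lipschitz functional by at most order $N^{-\gamma}$, and this order is attained.

A narrower limiting range requires a different kind of assumption, such as a restriction on the prior given $P$. Our results do not cover full independence between $B$ and $\Theta$, or dimensions that grow with $N$.

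## References

Arora, S., R. Ge, and A. Moitra. 2012. "Learning Topic Models – Going Beyond SVD." *FOCS*, 1–10.

Björk, J.-E. 1979. *Rings of Differential Operators.* North-Holland.

Blei, D. M., A. Y. Ng, and M. I. Jordan. 2003. "Latent Dirichlet Allocation." *Journal of Machine Learning Research*, 3: 993–1022.

Chen, Y., S. He, Y. Yang, and F. Liang. 2021. "Learning Topic Models: Identifiability and Finite-Sample Analysis." arXiv:2110.04232.

De Lellis, C., and L. Székelyhidi. 2009. "The Euler Equations as a Differential Inclusion." *Annals of Mathematics*, 170: 1417–1436.

Dvoretzky, A., A. Wald, and J. Wolfowitz. 1951. "Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games." *Annals of Mathematical Statistics*, 22: 1–21.

Giacomini, R., and T. Kitagawa. 2021. "Robust Bayesian Inference for Set-Identified Models." *Econometrica*, 89: 1519–1556.

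Giacomini, R., T. Kitagawa, and H. Uhlig. 2019. "Estimation Under Ambiguity." Cemmap Working Paper.

Gustafson, P., and L. Wasserman. 1995. "Local Sensitivity Diagnostics for Bayesian Inference." *Annals of Statistics*, 23: 2153–2167.

Gutmann, S., J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. 1991. "Existence of Probability Measures with Given Marginals." *Annals of Probability*, 19: 1781–1797.

Ke, S., J. L. Montiel Olea, and J. Nesbit. 2024. "Robust Machine Learning Algorithms for Text Analysis." *Quantitative Economics*, 15: 939–970.

Lavine, M., L. Wasserman, and R. L. Wolpert. 1991. "Bayesian Inference with Specified Prior Marginals." *Journal of the American Statistical Association*, 86: 964–971.

Moon, H. R., and F. Schorfheide. 2012. "Bayesian and Frequentist Inference in Partially Identified Models." *Econometrica*, 80: 755–782.

Owhadi, H., C. Scovel, and T. Sullivan. 2015. "Brittleness of Bayesian Inference under Finite Information in a Continuous World." *Electronic Journal of Statistics*, 9: 1–79.

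Poirier, D. J. 1998. "Revising Beliefs in Nonidentified Models." *Econometric Theory*, 14: 483–509.

Smith, K. T., D. C. Solmon, and S. L. Wagner. 1977. "Practical and Mathematical Aspects of the Problem of Reconstructing Objects from Radiographs." *Bulletin of the American Mathematical Society*, 83: 1227–1270.

## A Appendix

Matrix norms are Frobenius norms. Constants $c,c'>0$, and those hidden in $\lesssim$, may depend on $V,D,K,\alpha,\eta,P_0$ and $\lambda$, but never on $N$.

Since $P$ is a function of the infinite corpus, martingale convergence gives, for each bounded measurable $h$,

$$
E[h(P)\mid C]\to h(P_0)\quad\text{almost surely, for almost every }P_0.\tag{4}
$$

### A.1 Coordinates and Regular Matrices

Let $y\in\mathbb R^f$ collect the first $K-1$ rows of $B$. Let $G$ be the $K\times K$ matrix formed by these rows and a final row of ones. Then $Z=G\Theta$ consists of the first $K-1$ rows of $P$ and a row of ones.

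If $Z$ has rank $K$, then $G$ is invertible and $P=UZ$ with $U=BG^{-1}$. Both $U$ and $Z$ are smooth functions of $P$. The first $K-1$ rows of $U$ are $(I,0)$, and its column sums are $(0,\ldots,0,1)$. Let $p$ collect the free entries of $U$ and $Z$. There are $K(V-K)+(K-1)D=r$ of them.

The formulas $B=UG$ and $\Theta=G^{-1}Z$ show that $(p,y)$ are rational coordinates, with a rational inverse, on the real pairs with unit column sums and $\operatorname{rank}Z=K$. In these coordinates $P$ is a polynomial in $p$, and each of $P$ and $p$ determines the other.

Let $\Omega=\Gamma^\circ\cap\{\operatorname{rank}Z=K\}$, viewed as an open subset of $\mathbb R^r\times\mathbb R^f$. It has full $\pi_0$-measure. Write $\rho_0(p,y)$ for the density of $\pi_0$ and $\rho_P(p)=\int\rho_0(p,y)\,dy$.

Call $P_0$ *regular* if three conditions hold: its matrix $Z$ has rank $K$; $\rho_P(p_0)>0$; and at each point of $F(P_0)$, the vanishing entries of $(B,\Theta)$ have linearly independent gradients in $y$. A regular matrix has rank $K$ and positive entries.

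**Lemma 1.** *Almost every $P_0$ is regular. If $P_0$ is regular, the following hold.*

*(i) For continuous $\psi$ on $\Gamma$, the function $p\mapsto\int\psi\rho_0\,dy$ is finite and continuous near $p_0$.*

*(ii) There is $\delta_0>0$ with the following property. If $p$ is near $p_0$, $(p,y)\in\Gamma$ and $0<\delta\le\delta_0$, there is a ball in $\mathbb R^f$ of radius $c\delta$, within distance $c'\delta$ of $y$, on which (at this $p$) all entries of $(B,\Theta)$ are at least $\delta$ and all but at most $f$ are at least $c$. The ball can be chosen measurably. In particular, $F(P_0)\cap\Omega$ is dense in $F(P_0)$.*

*(iii) The posterior density of $P$ with respect to $\pi_P$ is at most*

$$
\zeta_N\,N^{r/2}\exp(-N\|P-P_0\|^2/4),\qquad\text{where }\zeta_N=O_p(1).\tag{5}
$$

*Proof.* A set of entries that vanishes at a point of $\Gamma$ omits an entry of every column. These entries therefore define a submersion in $(p,y)$. By the parametric form of Sard's theorem, for almost every $p$, zero is a regular value of this map as a function of $y$. There are finitely many sets of entries, so almost every $P_0$ is regular.

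Fix a point of $F(P_0)$, with vanishing entries $x_1,\ldots,x_k$. Then $k\le f$, and $(p,x)$ can be completed to local coordinates. In these coordinates $\Gamma$ is $\{x\ge0\}$, and the density of $\pi_0$ is a continuous function times $\prod_i x_i^{a_i-1}$, with $a_i\in\{\alpha,\eta\}$. By compactness of $\Gamma$, finitely many such neighborhoods cover $F(P)$ for all $P$ near $P_0$. A partition of unity and dominated convergence give (i).

For (ii), choose a direction $v\in\mathbb R^f$ along which each $x_i$ has derivative 3 at the chosen point. Nearby, these derivatives exceed 2 and the other entries are bounded below. The ball of radius $c\delta$ about $y+\delta v$ then works for small $c$ and $\delta$. Pass to a finite cover and use the first neighborhood that contains $(p,y)$.

For (iii), let $\widehat P$ be the matrix of sample frequencies, so that $N\|\widehat P-P_0\|^2=O_p(1)$. The likelihood is proportional to $\exp\{-N\sum_d\mathrm{KL}(\widehat P_d\|P_d)\}$. By Pinsker's inequality, this is at most

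$$
\exp(-N\|\widehat P-P\|^2/2)\le\exp\big(-N\|P-P_0\|^2/4+N\|\widehat P-P_0\|^2/2\big).
$$

On $\{\|P-P_0\|\le N^{-1/2}\}$ it is at least $\exp(-O_p(1))$, because the Kullback–Leibler divergence is bounded by the chi-square divergence. By (i), that set has prior mass $\gtrsim N^{-r/2}$. Bayes' rule gives (5). ∎

### A.2 Perturbations That Preserve the Marginals

Let $\mathbb F$ be the field of ratios of real-analytic functions on an open box. Let $\mathcal D$ be the ring of linear differential operators with coefficients in $\mathbb F$, and let $\mathcal D_j$ contain those of order at most $j$.

**Lemma 2.** *Let $A_1,\ldots,A_m\in\mathcal D$ have order one and principal symbols $\sigma_1,\ldots,\sigma_m$. For some $k\ge1$ there is an operator $L$ of order $km$, with principal symbol $(\sigma_1\cdots\sigma_m)^k$, such that $L=A_iL_i$ with $L_i\in\mathcal D$ for every $i$.*

*Proof.* Consider the right $\mathcal D$-module $\mathcal M=\bigoplus_i\mathcal D/A_i\mathcal D$, filtered by the images $\mathcal M_j$ of the $m$-tuples from $\mathcal D_j$. The graded ring of $\mathcal D$ is a polynomial ring over $\mathbb F$, so it is commutative and Noetherian. The graded module of $\mathcal M$ has $m$ generators, and $\sigma_i$ annihilates the $i$th. Hence $\sigma_1\cdots\sigma_m$ annihilates the whole graded module. With $S=A_1\cdots A_m$, this says

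$$
\mathcal M_jS\subseteq\mathcal M_{j+m-1}.
$$

Let $e=(1,\ldots,1)\in\mathcal M_0$, and filter $e\mathcal D$ by $e\mathcal D\cap\mathcal M_j$. Its graded module is a submodule of that of $\mathcal M$. It is therefore generated by the classes of finitely many elements $eQ_\nu\in\mathcal M_{j_\nu}$, with $j_\nu\ge0$. Subtracting leading terms and using induction on $j$ gives

$$
e\mathcal D\cap\mathcal M_j=\sum_\nu eQ_\nu\mathcal D_{j-j_\nu}\subseteq e\mathcal D_{j+b},
$$

where $b$ is the largest order of the $Q_\nu$.

Take $k=b+1$. Since $eS^k\in\mathcal M_{k(m-1)}$, we have $eS^k=eQ$ for some $Q$ of order at most $km-1$. Then $L=S^k-Q$ has the stated symbol, and $eL=0$ means that $L\in A_i\mathcal D$ for every $i$. ∎

Now let $T_1,\ldots,T_m$ conceal $P$. Cramer's rule, applied to a nonzero minor of maximal order of the Jacobian of $T_i$, gives analytic vector fields on $\Gamma^\circ$ that annihilate $T_i$ and span the kernel of its Jacobian almost everywhere. One of them, $X_i$, does not annihilate $P$. A generic linear function $\varphi$ of $P$ then satisfies $X_i\varphi\not\equiv0$ for all $i$. As $\Gamma^\circ$ is connected, each $X_i\varphi$ is nonzero almost everywhere. We fix $\varphi$ and regard it as a nonconstant polynomial in $p$.

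A *stack* is a finite family of disjoint open boxes $W\times(Y+v_j)$, $j=1,\ldots,J$, with compact closures in $\Omega$. Here $W\subset\mathbb R^r$ is a box, $Y\subset\mathbb R^f$ is a cube, and $v_j\in\mathbb R^f$.

**Lemma 3.** *Each stack has a relatively closed null set $\mathcal E\subset W\times Y$ with the following property. Let $a$ be smooth with compact support in $(W\times Y)\setminus\mathcal E$. Let $h_1,\ldots,h_J$ be smooth and 1-periodic, each with mean zero, and with $\sum_jh_j=0$. For $\omega\ge1$ there is a smooth function $u_\omega$, supported on the translates of the support of $a$, such that*

$$
u_\omega(p,y+v_j)=a(p,y)\,h_j(\omega\varphi(p))+O(1/\omega)
$$

*uniformly. The signed measure $u_\omega\,dp\,dy$ has zero image under $P$ and under each $T_i$.*

*Proof.* Let $X_{ij}$ be the field $X_i$ on the $j$th box, translated to $W\times Y$. Apply Lemma 2 to the operators $A_{ij}\psi=\operatorname{div}(\psi X_{ij})$. This gives an operator $L=A_{ij}L_{ij}$ of some order $q$. Its principal symbol, evaluated at $d\varphi$, is the nonzero analytic function

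$$
\beta=\prod_{i,j}(X_{ij}\varphi)^k.
$$

Let $\mathcal E$ be the union of the zero sets of $\beta$ and of the denominators in $L$ and the $L_{ij}$.

Let $H_j$ be the periodic function with mean zero whose $q$th derivative is $h_j$. Then $\sum_jH_j=0$. Define

$$
u_\omega(p,y+v_j)=L\big(\omega^{-q}\,a\,\beta^{-1}H_j(\omega\varphi)\big)(p,y).
$$

The terms in which $H_j$ is differentiated $q$ times sum to $a\,h_j(\omega\varphi)$. All other terms are $O(1/\omega)$.

By linearity, $\sum_ju_\omega(p,y+v_j)=0$, so the image under $p$ vanishes. For each $i$, the function $u_\omega$ has the form $\operatorname{div}(\psi X_i)$ with $\psi$ smooth and compactly supported. For smooth $g$, integration by parts gives

$$
\int g(T_i)\,u_\omega=-\int\psi\,X_i(g\circ T_i)=0.\qquad∎
$$

We use Lemma 3 in one way only. Let $\rho$ be the continuous positive density on $\Omega$ of a prior in $\Pi(\mathcal T)$, and let $0<\varepsilon<1/4$. Let $m_j>0$ be the infimum of $\rho$ on the $j$th box of a stack, and put $\bar m=\sum_jm_j$.

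Partition the circle $\mathbb R/\mathbb Z$ into arcs of lengths $m_j/\bar m$ and mollify their indicators. This gives smooth $\chi_j\ge0$ with sum one and means $m_j/\bar m$. With a narrow mollifier, each $\chi_j$ equals one on some arc, and these arcs have total length at least $1-\varepsilon$.

Take $h_j=\bar m\chi_j-m_j$ and $0\le a\le1-\varepsilon$. Then $\rho_\omega=\rho+u_\omega$ satisfies

$$
\rho_\omega(p,y+v_j)=\big[\rho(p,y+v_j)-m_ja(p,y)\big]+\bar m\,a(p,y)\,\chi_j(\omega\varphi(p))+O(1/\omega).\tag{6}
$$

For all large $\omega$,

$$
\varepsilon/2\le\rho_\omega/\rho\le2+\bar m/\min_jm_j.\tag{7}
$$

Thus $\rho_\omega$ is again the continuous positive density of a prior in $\Pi(\mathcal T)$.

### A.3 Proof of Theorem 1

Add $B$ and $\Theta$ to $\mathcal T$, which only shrinks the class. Let $\mathcal C$ be the set of priors in $\Pi(\mathcal T)$ with a continuous positive density on $\Omega$. Its weak closure $\overline{\mathcal C}$, among probability measures on $\Gamma$, is compact and metrizable.

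Members of $\overline{\mathcal C}$ give $B$, $\Theta$ and $P$ their LDA laws, so they are carried by $\Omega$. The statistics are continuous there, so $\overline{\mathcal C}\subseteq\Pi(\mathcal T)$ by the continuous mapping theorem. Define

$$
\mathcal V(\pi)=\inf_gE_\pi|y-g(P)|^2.
$$

The infimum is the same over measurable $g$ and over continuous $g$, because continuous functions are dense in $L^2(\pi_P)$. Hence $\mathcal V$ is upper semicontinuous on $\overline{\mathcal C}$.

STEP 1: We show that $\{\mathcal V<t\}$ is dense for each $t>0$. Take a density $\rho$ in $\mathcal C$. Choose finitely many cubes of a fine grid, with side at most $\varepsilon$ and closures in $\Omega$, whose lower Riemann sum for $\rho$ is at least $1-\varepsilon$. Group them into stacks according to their projections $W$. Apply (6) to every stack, with an amplitude $a$ whose average over $W\times Y$ is at least $1-2\varepsilon$. This is possible because $\mathcal E$ is relatively closed and null.

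A nonconstant polynomial maps absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma in Fejér's form,

$$
\int\psi\,h(\omega\varphi)\to\int\psi\int_0^1h\qquad(\omega\to\infty)
$$

for integrable $\psi$ and bounded 1-periodic $h$. It follows that $\rho_\omega\to\rho$ weakly.

If $p\in W$ and $\chi_j(\omega\varphi(p))=1$, let $g(P)$ be the center of $Y+v_j$. Otherwise let $g(P)=0$. The bracketed terms in (6), together with $\rho$ outside the cubes, have mass at most $3\varepsilon$. The second terms put $y$ in the cube centered at $g(P)$, except for mass at most $\varepsilon+o(1)$. Since $y$ and $g(P)$ lie in $[0,1]^f$,

$$
\limsup_{\omega\to\infty}\mathcal V(\rho_\omega)\le f(\varepsilon^2+4\varepsilon).
$$

As $\varepsilon$ is arbitrary, the claim follows.

STEP 2: The sets $\{\mathcal V<1/k\}$ are open and dense in $\overline{\mathcal C}$. By Baire's theorem, $\{\mathcal V=0\}$ is dense. Choose $\pi_j\to\pi_0$ in this set. Under $\pi_j$, $y$ is almost surely a function of $P$, and hence so is $\xi$. Write $\xi=\xi_j(P)$. Part (a) follows by applying (4) to $h=\psi\circ\xi_j$, for $\psi$ in a countable dense set of continuous functions on $\Gamma$.

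STEP 3: Let $O$ belong to a countable base of open subsets of $\Omega$, and let $\psi(\xi)$ be the distance from $\xi$ to $\Gamma\setminus O$. Let $S$ be the set of $P$ such that $\xi_j(P)\notin O$ for every $j$. Then $E_{\pi_j}[\psi\,1_S(P)]=0$.

All these priors have $P$-marginal $\pi_P$. Approximating $1_S$ by continuous functions in $L^1(\pi_P)$ and passing to the weak limit therefore gives $E_{\pi_0}[\psi\,1_S(P)]=0$. So for almost every $P\in S$, the open slice $\{y:(p,y)\in O\}$ is null, and hence empty. Thus, for almost every $P_0$, the points $\xi_j(P_0)$ are dense in $F(P_0)\cap\Omega$. Lemma 1(ii) gives part (b). ∎

### A.4 Proof of Theorem 2

*Part (a).* Statistics that are functions of $P$ impose no restriction, so drop them. We may add $B$ to keep the list nonempty.

Fix a set $\mathcal E$ for each of the countably many stacks with rational corners. By Lemma 1 and Fubini's theorem, almost every $P_0$ is regular, has $\varphi(p_0)\ne0$, and gives each of these sets a null slice at $p_0$. Fix such a $P_0$. It suffices to treat the supremum.

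The function $\overline\lambda$ is bounded and upper semicontinuous, and the posterior concentrates at $P_0$ by (5). So (2) bounds the supremum by $\overline\lambda(P_0)+o_p(1)$.

For the reverse inequality, fix $\varepsilon$. By Lemma 1(i) and (ii), there is a rational stack with $p_0\in W$ such that, for $\rho=\rho_0$,

$$
\lambda(p_0,\cdot)\ge\overline\lambda(P_0)-\varepsilon\ \text{ on }Y+v_1,\qquad \bar m\,|Y|\ge(1-\varepsilon)\rho_P(p_0).
$$

To obtain it, first take a fine grid in $y$ and then a small box $W$. For any $\varrho>0$, we can choose $a$ supported in $\{|p-p_0|<\varrho\}\setminus\mathcal E$, with $0\le a\le1-\varepsilon$ and $\int a(p_0,y)\,dy\ge(1-2\varepsilon)|Y|$.

There are arbitrarily large $\omega$ with $\chi_1(\omega\varphi(p_0))=1$. For a large such $\omega$, (6) shows that the resulting prior $\pi$ gives $Y+v_1$ conditional probability at least $1-4\varepsilon$ at $p_0$. Hence

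$$
E_\pi(\lambda\mid p_0)\ge\overline\lambda(P_0)-\varepsilon-8\varepsilon\|\lambda\|_\infty.
$$

By Lemma 1(i) and the smoothness of $u_\omega$, this conditional mean is continuous at $p_0$. So (2) and (5) give $E_\pi[\lambda\mid C]\xrightarrow{p}E_\pi(\lambda\mid p_0)$.

The density of $\pi$ is smooth and positive. Its ratio to $\rho_0$ equals one unless $|p-p_0|<\varrho$, and the bounds in (7) do not depend on $\varrho$. Both divergences are therefore at most a constant times $\pi_P(|p-p_0|<\varrho)$, and their sum is below $\kappa$ for small $\varrho$. Since $\varepsilon$ was arbitrary, (a) follows.

*Part (b).* Let $k=\operatorname{rk}(T)$. Choose $(p_*,y_*)\in\Omega$ such that $T$ has rank $k$ at all its $K!$ topic permutations. Near each of these points, the kernel of $dT$ lies in that of $dp$. The rank theorem gives local coordinates $(p,s,t)$, with $s\in\mathbb R^{k-r}$, in which $T=\iota(p,s)$ for an embedding $\iota$.

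Let $W$ be a small closed ball about $p_*$, and let $\Sigma$ be the union of the topic permutations of $W\times\{y_*\}$. Each piece of $\Sigma$ is a smooth graph over $W$ inside its chart. Subtracting a function of $p$ from $s$, we may assume $s=0$ on that piece.

Off a null set, $T$ is locally a submersion onto a $k$-dimensional manifold. Its law under $\pi_0$ therefore vanishes on sets of zero $k$-dimensional Hausdorff measure. In each chart, the finite measure $S\mapsto\pi_0(T\in\iota(S))$ thus has an integrable density $g(p,s)$, which we extend by zero.

Let $O_\delta$ be the union over the charts of $\{|s|<\delta\}$. It is an open neighborhood of $\Sigma$. Every $\pi\in\Pi(\mathcal T)$ gives $T$ the same law as $\pi_0$, so for almost every $p$,

$$
\pi(O_\delta\mid p)\le q_\delta(p):=\min\Big\{1,\ \rho_P(p)^{-1}\sum_{\rm charts}\int_{|s|<\delta}g(p,s)\,ds\Big\}.
$$

Since $k>r$, we have $q_\delta\to0$ almost everywhere as $\delta\downarrow0$. Fix $\delta$ such that $q_\delta\le1/2$ on a subset of $W$ of positive probability.

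Let $\lambda(\xi)=\max\{0,1-\operatorname{dist}(\xi,\Sigma)/\varepsilon\}$, with $\varepsilon$ small enough that $\lambda$ vanishes outside $O_\delta$. This function is continuous and invariant to topic permutations, and $\overline\lambda=1$ on $W$. By (2), every posterior mean over $\Pi(\mathcal T)$ is at most $E[q_\delta\mid C]$. Now apply (4).

*The dichotomy.* A function of $P$ has rank at most $r$, so the two hypotheses exclude each other. If a statistic neither conceals $P$ nor satisfies the condition in (b), then $\operatorname{rk}(T,P)=r$, so $\partial_yT=0$ on $\Omega$. A rational function of $(p,y)$ with this property depends only on $p$. ∎

### A.5 Proof of Theorem 3

Write $\alpha_+=\max(\alpha,1)$ and $\eta_+=\max(\eta,1)$. Let $P_0$ be regular, and put $\mathcal B_\varrho=\{\xi\in\Gamma:\|P-P_0\|\le\varrho\}$. We take $\varrho\le\varrho_0$ for a small fixed $\varrho_0$, and in Steps 1 and 2 the constants do not depend on $\varrho$.

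On the compact set $\mathcal B_{\varrho_0}$, the $K$th singular values of $B$ and $\Theta$ are bounded below, because that of $P$ is. The coordinate change $\xi\leftrightarrow(p,y)$ has bounded derivatives there in both directions. Let $\mu$ be the restriction of $\pi_0$ to $\mathcal B_\varrho$. Superscripts on measures denote marginals.

STEP 1: *There is $c_0>0$ with the following property. If a measure $\mu'$ has the same $P$-marginal as $\mu$, and*

$$
\mu'^B\le c_0\,\pi_0^B,\qquad\mu'^\Theta\le c_0\,\pi_0^\Theta,\tag{8}
$$

*then some $\pi\in\Pi_{\rm Dir}$ equals $\mu'$ on $\mathcal B_\varrho$.*

Use (3), with $A$ and $R$ uniform on small fixed balls of column stochastic matrices about $\mathbf{11}^\top/V$ and $\mathbf{11}^\top/D$. The matrices $AP$, $PR$ and $APR$ are close to matrices of rank one, while $P_0$ has rank at least two. So every term involving $\mathsf A$ or $\mathsf R$ is carried outside $\mathcal B_{\varrho_0}$, and $\pi=\mu'$ on $\mathcal B_\varrho$.

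Fix $(B,\Theta)\in\mathcal B_{\varrho_0}$. On matrices with zero column sums, the linear maps $H\mapsto HB$ and $H\mapsto\Theta H$ have uniformly bounded right inverses, given by the pseudoinverses of $B$ and $\Theta$. Hence $AB$ and $\Theta R$ have uniformly bounded densities.

The entries of $AB$ are at least $1/(2V)$. The entries of $\Theta R$ are also bounded below, since each row sum of $\Theta$ is at least its $K$th singular value. The laws of $AB$ and $\Theta R$ are therefore at most constant multiples of $\pi_0^B$ and $\pi_0^\Theta$. The negative terms of (3) outside $\mathcal B_\varrho$ satisfy

$$
\mathsf A\mu'\lesssim\pi_0^B\otimes\mu'^\Theta,\qquad
\mathsf R\mu'\lesssim\mu'^B\otimes\pi_0^\Theta,\qquad
\mathsf{AR}\mu\lesssim\mu(\Gamma)\,\pi_0.
$$

By (8), which also gives $\mu(\Gamma)\le c_0$, their sum is $\lesssim c_0\pi_0$. So $\pi\ge0$ for small $c_0$.

STEP 2: We construct $\mu'$. For a constant $M\geq1$, put

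$$
\delta(t)=\min\{\delta_0,\ MN^{-\gamma}(1+\sqrt N\,t)^n\}.
$$

For each $P$, select measurably a maximizer of $\lambda$ on $F(P)$. Let $\mu'$ have the $P$-marginal of $\mu$. Given $P$, let $y$ be uniform on the ball that Lemma 1(ii) supplies for this maximizer and $\delta=\delta(\|P-P_0\|)$.

Since $\rho_P$ is bounded near $p_0$, the density of $\mu'$ in $(B,\Theta)$ is $\lesssim\delta^{-f}$. Wherever this density is positive, Lemma 1(ii) shows that the Dirichlet density of $\Theta$ is $\gtrsim\delta^{f(\alpha_+-1)}$.

For fixed $\Theta$, the map $B\mapsto B\Theta$ parametrizes an affine space of dimension $K(V-1)$, with Jacobian bounded below. Let $x$ be the position in this space relative to its point nearest $P_0$. Then $|x|\le\|P-P_0\|$. As $\delta(\cdot)$ is nondecreasing, integrating out $B$ gives

$$
\frac{d\mu'^\Theta}{d\pi_0^\Theta}\lesssim\int_{|x|\le\varrho}\delta(|x|)^{-f\alpha_+}dx
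\lesssim\varrho^{K(V-1)}+M^{-f\alpha_+}N^{\gamma f\alpha_+-K(V-1)/2}.
$$

The last step uses $nf\alpha_+>K(V-1)$. Exchanging the roles of the two matrices gives

$$
\frac{d\mu'^B}{d\pi_0^B}\lesssim\varrho^{(K-1)D}+M^{-f\eta_+}N^{\gamma f\eta_+-(K-1)D/2}.
$$

The constants do not depend on $M$, and both exponents of $N$ are nonpositive by (1). Fixing $\varrho$ small and $M$ large makes (8) hold for all $N$.

STEP 3: The resulting prior $\pi\in\Pi_{\rm Dir}$ satisfies

$$
\overline\lambda(P)-E_\pi(\lambda\mid P)\lesssim\delta(\|P-P_0\|)\qquad\text{for }\|P-P_0\|\le\varrho.
$$

On this ball, $\|P-P_0\|$ and $|p-p_0|$ are comparable. By (2) and (5), substituting $h=\sqrt N(p-p_0)$,

$$
\Delta_N(\lambda)\lesssim\zeta_N\Big[N^{-\gamma}\int_{\mathbb R^r}(1+|h|)^ne^{-c|h|^2}dh+N^{r/2}e^{-N\varrho^2/4}\Big]=O_p(N^{-\gamma}).
$$

This proves (a).

STEP 4: We prove (b) when the first ratio attains the minimum in (1). Let $\Theta_1$ be the first $K$ columns of $\Theta$, and let $z\in\mathbb R^f$ collect its off-diagonal entries. When $\Theta_1$ is invertible, write $\Theta=\Theta_1(I,s)$. The matrix $s$ has unit column sums, and so has $(K-1)(D-K)$ free entries. The pair $(z,s)$ gives coordinates for $\Theta$.

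Let $z_*=0$ if $\alpha\ge1$. Otherwise let $z_*$ have small positive entries. Define $\lambda$ as the maximum of $-|z-z_*|$ over topic permutations. It is Lipschitz, invariant and nonpositive.

Choose a positive $s_*$, let $\Theta_*$ have coordinates $(z_*,s_*)$, and choose a positive $B_*$ of rank $K$. Put $P_*=B_*\Theta_*$. Every neighborhood of $P_*$ has positive $\pi_P$-probability.

Near $P_*$, the matrix $s$ is a Lipschitz function of $P$: it expresses the later columns of $P$ in terms of the first $K$. Every matrix $P$ of the model near $P_*$ has a factorization in which $\Theta$ has coordinates $(z_*,s(P))$, because the corresponding $B$ is close to $B_*$. Thus $\overline\lambda=0$ near $P_*$.

Take a regular $P_0$ close to $P_*$, put $s_0=s(P_0)$, and take $\varrho$ small. By (2) and (5), the supremum of the posterior mean over $\Pi$ is $o_p(N^{-\gamma})$.

Suppose $\xi\in\mathcal B_\varrho$ and $\lambda(\xi)>-\delta$, with $\delta$ small. After a topic permutation, $|z-z_*|<\delta$ and $\Theta$ is close to $\Theta_*$. There the Dirichlet density in $(z,s)$ is $\lesssim\prod_iz_i^{\alpha-1}$, whose integral over $\{z\ge0:|z-z_*|<\delta\}$ is $\lesssim\delta^{f\alpha_+}$. Also, $\|P-P_0\|\gtrsim|s-s_0|$.

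On this event, the bound (5) is therefore at most $\zeta_NN^{r/2}e^{-cN|s-s_0|^2}$. This is a function of $\Theta$ alone, and $\Theta$ has the same law under every $\pi\in\Pi_{\rm Dir}$. Since $r-(K-1)(D-K)=K(V-1)$, integration gives

$$
\sup_{\pi\in\Pi_{\rm Dir}}\pi(\lambda>-\delta\mid C)\lesssim\zeta_N\big[\delta^{f\alpha_+}N^{K(V-1)/2}+N^{r/2}e^{-N\varrho^2/4}\big].\tag{9}
$$

Take $\delta=4tN^{-\gamma}$. The right side becomes $\zeta_N(4t)^{f\alpha_+}+o_p(1)$. For small $t$ and large $N$, the left side is then at most $1/2$ with probability arbitrarily close to one. On that event, every posterior mean over $\Pi_{\rm Dir}$ is at most $-2tN^{-\gamma}$. This gives (b).

STEP 5: Suppose the second ratio attains the minimum in (1). Let $B_1$ be the first $K$ rows of $B$, with off-diagonal entries $z$, and write the remaining rows as $sB_1$. Now $s$ has $K(V-K)$ free entries. Choose a positive $s_*$. Let $z_*=0$ if $\eta\ge1$, and let it be small and positive otherwise.

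Near $(z_*,s_*)$, the column sum condition $(\mathbf 1^\top+\mathbf 1^\top s)B_1=\mathbf 1^\top$ determines the diagonal of $B_1$ smoothly. That diagonal is positive, and $B_1$ is invertible. Hence $(z,s)$ are local coordinates for $B$, and all entries outside $z$ are bounded below.

Let $B_*$ have coordinates $(z_*,s_*)$, choose a positive $\Theta_*$ of rank $K$, and define $\lambda$ from $z$ as before. Near $B_*\Theta_*$, the matrix $s$ is a Lipschitz function of $P$, as it expresses the later rows of $P$ in terms of the first $K$. Also $\overline\lambda=0$ there, since the matrix $B$ with coordinates $(z_*,s(P))$ factors $P$ with a $\Theta$ close to $\Theta_*$.

The argument of Step 4 now applies with the law of $B$. Since $r-K(V-K)=(K-1)D$, it gives (9) with first term $\delta^{f\eta_+}N^{(K-1)D/2}$. The same choice of $\delta$ completes the proof. ∎
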